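\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{prp}{Proposition}
\newtheorem{cl}{Corollary}
\newtheorem*{rmk}{Remark}
\newcommand{\R}{\mathbb{R}}

\begin{document}

{\LARGE\noindent On the Minimum Width of ResNets via Deep Gate Networks\par}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}{\bf Abstract}\end{center}
This paper first determines how narrow the gate network of a ReLU ResNet block can be. For one block to approximate uniformly every continuous map from a compact subset of $\R^n$ to $\R^m$, the least gate width is $\max\{n,m\}$ if $n\ne m$, and $n+1$ if $n=m$. Thus for $n\neq m$ the minimum width of ResNets, with the gate layers counted, is $\max\{n,m\}$, whereas a network without shortcuts can need $n+m$. We then construct a map of $\R^n$, $n\ge2$, that no concatenation of $n$-dimensional bottleneck blocks approximates, whatever their size and activation. The same map shows that the minimum width of ReLU ResNets is $3$ for $n=m=2$.

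\section{Introduction}
A block of the residual network (ResNet) of \citet{He} adds a shortcut connection to the output of a subnetwork. \citet{Huang} named this subnetwork the \textsl{gate network} and allowed it to have any depth. His theorems 1 and 2 state that sufficiently large ResNets classify any finite data set and are universal approximators. His section 6 observes that a single block can do the classification if its gate is itself a capable classifier. This paper asks how far the widths in these statements can be lowered. It turns out that one block suffices even when its gate is too narrow to separate a point from a surrounding sphere.

\subsection{Related Work}
Let $n$ and $m$ be the input and output dimensions. For ReLU networks without shortcuts, \citet{HS} proved that width $n+m$ suffices for uniform approximation and that width $n$ does not. \citet{Rochau} obtained the lower bound $\max\{n,m\}+1$ for $m\le 2n$. \citet{CW} showed that $n+m$ is necessary when $n\in\{2,3,4,7,8\}$ and $m\le n$.

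\citet{Lin} proved that ResNets of width $n$ with one-unit gates are universal for scalar functions in $L^1$. The closest work to ours is \citet{Zhou}. For one-unit gates they found the minimum width $\max\{n,m\}$ in $L^p$, and placed the minimum width for uniform approximation between
\begin{equation}
\max\{n,m\}\quad\text{and}\quad\min\{n+m,\max\{2n+1,m\}\}.
\end{equation}
We know of no smaller upper bound on the widest layer of a uniformly universal ReLU ResNet. Our gates are deep, as in \citet{Huang}, so our upper bounds concern the widest layer and do not settle the one-unit problem.

\citet{Ren} showed that linked classes cannot be separated at width $n$ by monotone activations alone, and that a shortcut can remove this obstruction by folding. \citet{Kuehn} gave weight-dependent limitations of narrow ResNets with smooth bounded activations. Our lower bounds allow folding and put no condition on the weights.

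Several of our tools are borrowed. The use of a ReLU layer as an oblique projection is from \citet{Kim}. \citet{Duan} simulated flows by one-unit steps, and \citet{Li} and \citet{Hwang} recovered a target map linearly from a diffeomorphism. With ReLU, however, a network of width $n$ cannot approximate any non-affine homeomorphism of an $n$-dimensional ball. Our construction avoids this by using one input coordinate as the time of the flow.

\subsection{Arrangement of this Paper}
Section 2 defines the model. Section 3 constructs the narrow gates (theorem 1). Section 4 proves that they are optimal for one block, for all $n$ and $m$ (theorem 2). Section 5 gives lower bounds that hold for any number of blocks (theorems 3 and 4). It determines the minimum width of ResNets except when $n=m\ge3$, where a gap of one unit remains (theorem 5). Section 6 interprets the results, and section 7 concludes.

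We write $\sigma(s)=\max\{0,s\}$, applied entrywise, and $|\cdot|$ for the Euclidean norm. The linear part of an affine function $\lambda$ is $\lambda'$. Data sets may be infinite.

\section{Model Description}
\begin{dfn}
A plain network is a map $G=A_{k+1}\circ\sigma\circ A_k\circ\cdots\circ\sigma\circ A_1$ with affine $A_i$ and $k\ge1$. Its width is the largest output dimension of $A_1,\dots,A_k$.
\end{dfn}

\begin{dfn}
A block is a map
\begin{equation}\label{block}
B(x)=Wx+G(x),
\end{equation}
where $W$ is the shortcut matrix and $G$ is a plain network. The hidden layers of $G$ form the gate network, and the width of $G$ is the gate width. A ResNet is a composition of blocks. Its width is the largest of the gate widths, input dimensions and output dimensions of its blocks.
\end{dfn}

\begin{dfn}
A family of maps $\R^n\to\R^m$ is universal if it is uniformly dense in $C(K,\R^m)$ for every compact $K\subset\R^n$. Let $w_1(n,m)$ be the least $w$ such that single blocks of gate width at most $w$ are universal. Let $w_\infty(n,m)$ be the least $w$ such that ResNets of width at most $w$ are universal.
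\end{dfn}

\begin{rmk}
The block of \citet{Huang} is
\begin{equation}\label{huang}
y=\sigma(Wx+b+\alpha\odot f(x)),
\end{equation}
where $f(x)$ is the last gate layer and $\odot$ is the entrywise product. Our results also hold for this form, with nonnegative targets. For the upper bounds, take $f=\sigma(G+c)$, $\alpha=(1,\dots,1)$ and $b=-c$ with $c$ large; the new layer has $m$ units, which all our widths allow. For the lower bounds on ResNets, note that $\sigma$ is itself a block. For those on one block, add a large constant to the target, which forces the outer $\sigma$ to act as the identity.
\end{rmk}

\section{Narrow-Gate Solution Construction}
The gate will compute a linear map plus a small multiple of the target, and the shortcut will cancel the linear map. To compute that sum without an extra unit, we raise a horizontal hyperplane through the data. It collects the points that it meets and then moves them along a flow.

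\begin{dfn}
A half-space projection of $\R^N$ is a map $P(x)=x+\sigma(\lambda(x))v$, where $\lambda$ is affine and $\lambda'(v)=-1$.
\end{dfn}

\begin{lem}[\citealp{Kim}]\label{proj}
On a compact set, any composition of half-space projections of $\R^N$ and affine maps is computed by a plain network of width $N$.
\end{lem}
\begin{proof}
Take $N-1$ independent linear forms $z_1,\dots,z_{N-1}$ that vanish on $v$, and let $z_N=-\lambda$. In these affine coordinates $P(z)=(z_1,\dots,z_{N-1},\sigma(z_N))$. On a compact set $z_i=\sigma(z_i+c)-c$ for large $c$. Consecutive affine maps can be merged.
\end{proof}

From now on $N\ge2$, and points of $\R^N$ are written $(u,t)$ with $u\in\R^{N-1}$. We call $t$ the height.

\begin{lem}\label{step}
Let $s<s'$, let $Z\subset\R^{N-1}\times[s,\infty)$ be compact, let $\ell:\R^{N-1}\to\R$ be affine, and let $a\in\R^{N-1}$. There is a composition $T$ of two half-space projections such that, for $(u,t)\in Z$,
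\begin{equation}
T(u,t)=\begin{cases}(u,t),&t\ge s',\\ (u+\theta\,\sigma(\ell(u))\,a,\ s'),&t<s',\end{cases}
\end{equation}
where $\theta=\theta(u,t)\in[0,1]$, and $\theta=1$ when $t=s$.
\end{lem}
\begin{proof}
Let $M=\max_Z|\ell(u)|$ and $c=1+\ell'(a)$. Choose $\kappa>0$ with $\kappa M(1+|c|)\le s'-s$. The first projection has
\[
\lambda(u,t)=s+\kappa\ell(u)-t,\qquad v=(a/\kappa,\,c),
\]
so that $\lambda'(v)=\ell'(a)-c=-1$. On $Z$ we have $0\le\sigma(\lambda)\le\kappa\sigma(\ell(u))$, with equality on the right when $t=s$. This gives the stated change of $u$. A point moves only if $t<s+\kappa M\le s'$, and its new height is then at most $s+\kappa M+\kappa M|c|\le s'$. The second projection is $(u,t)\mapsto(u,\max\{t,s'\})$.
\end{proof}

\begin{prp}\label{sweep}
Let $K\subset\R^N$ be compact and $E:\R^N\to\R^{N-1}$ smooth. For every sufficiently small $\delta>0$, the map $H(u,t)=u+\delta E(u,t)$ is a uniform limit on $K$ of plain networks of width $N$.
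\end{prp}
\begin{proof}
After an affine change of $t$, assume $K\subset\R^{N-1}\times(0,1)$. After multiplying $E$ by a cutoff function equal to $1$ on $K$, assume that $E$ has compact support in this slab. Then $H(u,1)=u$. Take any $\delta>0$ with $\|\delta D_uE\|\le1/2$ everywhere. The vector field $V=-(D_uH)^{-1}\partial_tH$ is continuous and bounded, and
\begin{equation}\label{inv}
D_uH\,V+\partial_tH=0.
\end{equation}
Let $R=\max_K|u|+\sup|V|+3$ and fix $\eta\in(0,1)$. One-hidden-layer ReLU networks of unrestricted width are universal \citep{Leshno}. Hence there are affine functions $\ell_i$ and vectors $a_i$ such that
\[
\tilde V(u,t)=\sum_{i=1}^q\sigma(\ell_i(u,t))\,a_i
\]
satisfies $|\tilde V-V|\le\eta$ for $|u|\le R$ and $0\le t\le1$.

Let $J$ be a large integer, $\tau=1/J$ and $t_j=j\tau$. We apply stages $j=0,\dots,J-1$ in turn, each made of $q$ maps from lemma \ref{step}. The $i$th map of stage $j$ has
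\[
s=t_j+(i-1)\tau/q,\quad s'=s+\tau/q,\quad \ell=\ell_i(\cdot,t_j),\quad a=\tau a_i,
\]
and $Z$ is the image of $K$ under all the preceding maps. By induction $Z$ lies at heights at least $s$, as required.

The constants in $O(\cdot)$ below depend on $H$, $R$ and the $\ell_i,a_i$, but not on $\tau$ or on the point. Suppose that a point enters stage $j$ at $(u,t)$ with $|u|\le R-1$. Each of the $q$ maps changes $u$ by $O(\tau)$. By lemma \ref{step} and the Lipschitz continuity of $\sigma\circ\ell_i$, the point leaves the stage at
\begin{equation}\label{cases}
\begin{array}{ll}
(u,\ t)&\text{if }t\ge t_{j+1},\\
(u+O(\tau),\ t_{j+1})&\text{if }t_j<t<t_{j+1},\\
(u+\tau\tilde V(u,t_j)+O(\tau^2),\ t_{j+1})&\text{if }t=t_j.
\end{array}
\end{equation}
The second case occurs at most once for each point. The total change of $u$ is therefore at most $\sup|V|+\eta+O(\tau)$. For small $\tau$ this shows inductively that $|u|\le R-1$ at the start of every stage.

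Now follow the value of $H$ at the moving point. It is unchanged in the first case of \eqref{cases} and changes by $O(\tau)$ in the second. In the third, by Taylor's formula and \eqref{inv}, it changes by
\[
\tau D_uH\,(\tilde V-V)+O(\tau^2),
\]
whose norm is at most $\frac32\eta\tau+O(\tau^2)$. A point $x\in K$ ends at some $(u^*(x),1)$, where $H$ equals $u^*(x)$. Hence $|u^*(x)-H(x)|\le\frac32\eta+O(\tau)$ on $K$. By lemma \ref{proj}, $u^*$ is computed by a plain network of width $N$. Choose first $\eta$ and then $\tau$ small.
\end{proof}

We also use proposition 3 of \citet{HS}: on a compact subset of $\R^n$, every continuous real function is a uniform limit of \textsl{max-min strings}. These are the functions $z(y)$ obtained from an affine function by finitely many updates $z\leftarrow\max\{z,\ell(y)\}$ or $z\leftarrow\min\{z,\ell(y)\}$ with affine $\ell$. Each update is a half-space projection in the variables $(y,z)$ that leaves $y$ unchanged.

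\begin{thm}\label{upper}
Let $0\le r\le\min\{n,m\}$. Single blocks $\R^n\to\R^m$ with a shortcut matrix of rank $r$ and gate width at most
\begin{equation}
w=\max\{n+m-r,\ r+1\}
\end{equation}
are universal.
\end{thm}
\begin{proof}
Let $K$ be compact and $\varepsilon>0$. We may assume that the target $F$ is smooth and compactly supported on $\R^n$. Let $\pi$ select the first $r$ coordinates of a vector.

Suppose first that $r=m<n$, so $w=n$. Apply proposition \ref{sweep} with $N=n$ and $E=(F,0)$. It gives $\delta>0$ and a plain network $\tilde H$ of width $n$ such that $|\pi\tilde H(x)-\pi x-\delta F(x)|\le\delta\varepsilon$ on $K$. The block
\begin{equation}\label{cancel}
B(x)=-\delta^{-1}\pi x+\delta^{-1}\pi\tilde H(x)
\end{equation}
is within $\varepsilon$ of $F$.

In all other cases $w\ge n+1$. Write $F=(F_1,F_2)$, with $r$ and $m-r$ components. For small $\delta$, the map $h(x)=x+\delta(F_1(x),0)$ is a homeomorphism of $\R^n$. Proposition \ref{sweep}, with $N=n+1$ and the set $K\times\{0\}$, gives a plain network $\tilde h$ of width $n+1$ so close to $h$ that
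\[
|\tilde h-h|\le\delta\varepsilon\quad\text{and}\quad|F_2\circ h^{-1}\circ\tilde h-F_2|\le\varepsilon\quad\text{on }K.
\]
Choose a vector $z$ of $m-r$ max-min strings within $\varepsilon$ of $F_2\circ h^{-1}$ on $\tilde h(K)$. By lemma \ref{proj}, the map $y\mapsto(y,z(y))$ is computed on $\tilde h(K)$ with width $n+m-r$. Therefore
\[
B(x)=(-\delta^{-1}\pi x,\ 0)+\bigl(\delta^{-1}\pi\tilde h(x),\ z(\tilde h(x))\bigr)
\]
is computed on $K$ by a block of the required kind, and it is within $3\varepsilon$ of $F$.
\end{proof}

\section{Lower Bound for One Block}
The following lemma is a path version of lemma 6 of \citet{HS}.

\begin{lem}\label{escape}
Let $G$ be a plain network on $\R^n$ of width at most $n$. There is an open convex set $C$, possibly empty, on which $G$ is affine and which has the following property. Every $x\notin C$ is the start of a simple path, made of finitely many segments and a ray, on which $G$ is constant.
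\end{lem}
\begin{proof}
Pad every hidden layer to $n$ units and use induction on the number of hidden layers. For an affine map take $C=\R^n$. Otherwise write $G=G_0\circ\sigma\circ A$, and let $C_0$ be the set for $G_0$. If $A$ is singular, take $C=\emptyset$ and a ray along which $A$ is constant.

If $A$ is invertible, change coordinates so that it is the identity, and let $C=C_0\cap(0,\infty)^n$. From a point with some $x_i\le0$, use the ray in direction $-e_i$. Any other point outside $C$ lies in $(0,\infty)^n\setminus C_0$. From it, follow the path for $G_0$ until some coordinate $x_i$ first vanishes, if this ever happens, and then continue in direction $-e_i$.
\end{proof}

\begin{lem}\label{maxp}
For $G$ as in lemma \ref{escape}, any vector $\xi$ and any compact $K\subset\R^n$, the maximum of $\xi\cdot G$ over $K$ is attained on $\partial K$.
\end{lem}
\begin{proof}
Every point starts an unbounded path on which $\xi\cdot G$ does not decrease. Outside $C$ this is lemma \ref{escape}. Inside $C$, where $\xi\cdot G$ is affine, follow a suitable ray, and switch to lemma \ref{escape} if it leaves $C$. Such a path from a point of $K$ meets $\partial K$.
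\end{proof}

\begin{thm}\label{one}
For all $n,m\ge1$,
\begin{equation}
w_1(n,m)=\begin{cases}\max\{n,m\},&n\ne m,\\ n+1,&n=m.\end{cases}
\end{equation}
\end{thm}
\begin{proof}
The upper bound is theorem \ref{upper} with $r=\min\{n,m\}$.

If the gate width is less than $n$, then $G$ is constant along some line through the origin, and $B$ is affine on that line. So a component of $B$ differs from $|x|^2$ by at least $1/2$ somewhere on the unit ball.

If the gate width is less than $m$, then $\xi\cdot B$ is affine for some unit vector $\xi$. Take $F(x)=(x_1^2,\dots,x_1^{m+1})$. On the unit ball, the distance from $\xi\cdot F$ to the affine functions is positive and continuous in $\xi$. It thus has a positive lower bound over unit vectors, and $F$ cannot be approximated.

It remains to exclude gate width $n$ when $n=m$. Let $K=[-3,3]^n$. Take a continuous $F$ that vanishes outside $(-1,1)^n$ and equals $(6\sqrt n+4)x$ for $|x|\le1/2$. Suppose that $|B-F|<1/2$ on $K$.

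Assume first that $|W^{\top}\xi|\le1$ for some unit vector $\xi$. Since $G(x)=B(x)-Wx$, we have $\xi\cdot G<3\sqrt n+1/2$ on $\partial K$, while $\xi\cdot G(\xi/2)>3\sqrt n+1$. This contradicts lemma \ref{maxp}.

Otherwise all singular values of $W$ exceed $1$. Let $x\in\{-2,2\}^n$. The closed unit ball around $x$ lies in $K$, and $|B|<1/2$ on it. If $x\notin C$, lemma \ref{escape} gives $x'$ with $|x'-x|=1$ and $G(x')=G(x)$. Then $|B(x')-B(x)|=|W(x'-x)|>1$, which is impossible. So $C$ contains all the vertices of $[-2,2]^n$, and $B$ is affine on this cube. Hence $|B|<1/2$ on the whole cube. But $|F(x)|\ge5$ when $|x|=1/2$, a contradiction.
\end{proof}

\section{Lower Bounds for Concatenated Blocks}
With many blocks, the data can be deformed before and after any given block, so the estimates of section 4 no longer apply. We instead construct a target that forces one block to carry a whole outer shell into the image of an inner ball.

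Let $n\ge2$, and put
\[
S_\rho=\{|x|=\rho\},\quad D=\{|x|\le20\},\quad U=\{21\le|x|\le44\},\quad K=\{|x|\le44\}.
\]
Let $\gamma:[40,44]\to\R^n$ interpolate linearly the values $0,-4e_1,4e_1,-4e_2,4e_2$ at $40,41,42,43,44$. Define the continuous map
\begin{equation}\label{target}
F_*(x)=\begin{cases}x,&|x|\le20,\\ (40-|x|)\,x/|x|,&20\le|x|\le40,\\ \gamma(|x|),&40\le|x|\le44.\end{cases}
\end{equation}

\begin{dfn}
A continuous map $\phi:S_\rho\to\R^n$ encloses a point $y$ if $y\notin\phi(S_\rho)$ and the winding number, that is, the degree of $(\phi-y)/|\phi-y|$, is odd.
\end{dfn}

We use standard facts about the degree \citep[chapter 1]{Deimling}. The winding number is unchanged when $\phi$ and $y$ are deformed with $y$ never in the image of $\phi$. Consequently the enclosed points form an open set, and every unbounded path from an enclosed point meets $\phi(S_\rho)$. Also, any continuous extension of $\phi$ to the ball takes every enclosed point as a value. Finally, by Borsuk's theorem, an odd map into $\R^n\setminus\{0\}$ encloses $0$.

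Suppose that $B_1,\dots,B_L$ are continuous maps $\R^n\to\R^n$. Let $\Phi_j=B_j\circ\cdots\circ B_1$, with $\Phi_0$ the identity, and assume
\begin{equation}\label{close}
|\Phi_L-F_*|<1/2\quad\text{on }K.
\end{equation}
Points that have been merged remain merged. So for $x,x'\in K$ and every $j$,
\begin{equation}\label{merge}
\Phi_j(x)=\Phi_j(x')\quad\Longrightarrow\quad|F_*(x)-F_*(x')|<1.
\end{equation}

\begin{lem}\label{critical}
Under \eqref{close} there is an index $j\ge1$ with the following properties, where $Y=\Phi_{j-1}$, $\Phi=\Phi_j$, and $\Omega\subset\Phi(D)$ is the open set enclosed by $\Phi|_{S_{20}}$.
\begin{enumerate}
\item[(a)] $\Phi(x)\in\Omega$ if $|x|\le19$ or $x\in U$.
\item[(b)] $Y|_{S_\rho}$ encloses $Y(x)$ if $|x|\le22$ and $40\le\rho\le44$.
\item[(c)] There are $x,x'$ of norm at most $22$ with $Y(x)\ne Y(x')$ and $\Phi(x)=\Phi(x')$.
\end{enumerate}
\end{lem}
\begin{proof}
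Let $\Omega_i$ be the set enclosed by $\Phi_i|_{S_{20}}$. The maps $z\mapsto\Phi_i(z)-\Phi_i(-sz)$, $0\le s\le1$, have no zero on $S_{20}$ by \eqref{merge}, and the last one is odd. Hence $\Phi_i(0)\in\Omega_i$. By \eqref{merge} again, the connected set $\Phi_i(\{|x|\le19\})$ misses $\Phi_i(S_{20})$. Therefore
\begin{equation}\label{inner}
\Phi_i(x)\in\Omega_i\quad\text{for all $i$ and all }|x|\le19.
\end{equation}
The shell $U$ is connected and $|F_*|\le19$ on it. So $\Phi_i(U)$ also misses $\Phi_i(S_{20})$, and it is either disjoint from $\Omega_i$ or contained in $\Omega_i$. The former holds for $i=0$. The latter holds for $i=L$, since \eqref{close} gives $\Phi_L(U)\subset\{|y|\le19.5\}\subset\Omega_L$. Choose $j$ with
\begin{equation}\label{jump}
\Phi_{j-1}(U)\cap\Omega_{j-1}=\emptyset,\qquad\Phi_j(U)\subset\Omega_j.
\end{equation}
This proves (a).

The point $Y(0)$ is not in $Y(\{20\le|x|\le21\})$ by \eqref{merge}, and it is not in $Y(U)$ by \eqref{inner} and \eqref{jump}. Increasing the radius from $20$ shows that $Y|_{S_\rho}$ encloses $Y(0)$ for $40\le\rho\le44$. Moreover $Y(x)\notin Y(S_\rho)$ whenever $|x|\le22$. For $|x|\le19$ this follows from \eqref{inner} and \eqref{jump}. For $19\le|x|\le22$ it follows from \eqref{merge}, because $|F_*(x)|\ge18$ while $|F_*|\le4$ on $S_\rho$. Connectedness gives (b).

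For (c), take $|x|=22$. By (a), $\Phi(x)=\Phi(x')$ for some $x'\in D$, and $|x'|<19$ by \eqref{merge}. Thus $Y(x')$ lies in $\Omega_{j-1}$ and $Y(x)$ does not.
\end{proof}

\begin{dfn}
A bottleneck block is a map $B(x)=Wx+g(Mx)$ of $\R^n$ to itself, where $M$ is a matrix of rank less than $n$ and $g$ is any continuous map.
\end{dfn}

\noindent\textbf{Example}. If the first gate layer has fewer than $n$ units, the block is a bottleneck block, whatever the later layers and the continuous activation are. An entrywise activation after the addition is a composition of $n$ bottleneck blocks with $M$ of rank one.

\begin{thm}\label{bottle}
Let $n\ge2$. Every composition of bottleneck blocks differs from $F_*$ by at least $1/2$ somewhere on $K$.
\end{thm}
\begin{proof}
Otherwise apply lemma \ref{critical}, and write $B_j(y)=Wy+g(My)$. Choose $v\ne0$ with $Mv=0$, and $\xi\ne0$ with $\xi\cdot Wv\ge0$. Let $x$ maximize $\xi\cdot\Phi$ over $D$. By (b), there are $s\ge0$ and $x'\in S_{40}$ with $Y(x')=Y(x)+sv$. Then $\Phi(x')=\Phi(x)+sWv$, so $\xi\cdot\Phi(x')\ge\max_D\xi\cdot\Phi$. This is impossible, because by (a) the point $\Phi(x')$ is interior to $\Phi(D)$.
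\end{proof}

For a deep gate of full width, the ray of this proof must be replaced by the bent path of lemma \ref{escape}. The block is injective on that path if $W$ is invertible. In the plane, we can play this against the self-crossing of $\gamma$.

\begin{thm}\label{plane}
Let $n=2$. Every ResNet of width $2$ differs from $F_*$ by at least $1/2$ somewhere on $K$, whatever the number of blocks and the depths of their gates.
\end{thm}
\begin{proof}
Suppose that \eqref{close} holds. Pad narrower layers with zeros, so that each block $B_i(y)=W_iy+G_i(y)$ maps $\R^2$ to $\R^2$. Let $C_i$ be the set given by lemma \ref{escape} for $G_i$. Add a small generic multiple of the identity to each $W_i$. This preserves \eqref{close}, makes $W_i$ invertible, and makes the affine map $B_i|_{C_i}$ injective.

Take $j,Y,\Phi,\Omega$ from lemma \ref{critical}. By (c), some point $Y(x)$ with $|x|\le22$ lies outside $C_j$. Let $c:[0,\infty)\to\R^2$ be the path of lemma \ref{escape} from this point, parametrized by length. Since $G_j$ is constant on $c$ and $W_j$ is invertible, $B_j\circ c$ is a simple path.

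\textsl{Step 1: the path crosses two annuli.} Let $U_1=\{41\le|x|\le42\}$ and $U_2=\{43\le|x|\le44\}$. Fix $i\in\{1,2\}$, and let $S,S'$ be the boundary circles of $U_i$. The set $\{s:c(s)\in Y(U_i)\}$ is compact and semialgebraic, since $Y$ and $c$ are piecewise affine. It is thus a finite union of disjoint closed intervals, possibly degenerate. By (b) it does not contain $0$.

Outside these intervals, the winding numbers of $Y|_S$ and $Y|_{S'}$ about $c(s)$ are equal and locally constant. They are odd at $s=0$ by (b), and zero for large $s$. So both change across one of the intervals, and within that interval $c$ meets both $Y(S)$ and $Y(S')$. Hence a subarc of $c$ joins $Y(S)$ to $Y(S')$ inside $Y(U_i)$.

Let $\beta_i$ be the image of this subarc under $B_j$. Then $\beta_i\subset\Phi(U_i)\subset\Omega$, and $F_*(U_i)$ is the segment $I_i=[-4e_i,4e_i]$. The ends $z_i^\pm$ of $\beta_i$ are $\Phi$-images of points at which $F_*=\pm4e_i$. By \eqref{merge}, no end of either arc lies on the other arc. Since both are subarcs of one simple path, $\beta_1\cap\beta_2=\emptyset$.

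\textsl{Step 2: closing $\beta_1$ in two ways.} As $\Omega\subset\Phi(D)$, we can write $z_i^\pm=\Phi(x_i^\pm)$ with $x_i^\pm\in D$. By \eqref{merge}, $x_i^\pm$ is at distance less than $1$ from $\pm4e_i$. Let $\mu_\pm$ be the polygonal path with successive vertices
\[
x_1^+,\quad(4,0),\quad(4,\pm8),\quad(-4,\pm8),\quad(-4,0),\quad x_1^-.
\]
Let $\Gamma_\pm$ be the loop that follows $\beta_1$ from $z_1^-$ to $z_1^+$ and returns along $\Phi\circ\mu_\pm$. Both loops lie in $\Omega$ by (a). The paths $\mu_\pm$ have distance at least $3$ from $I_2$. So by \eqref{merge} and step 1, $\beta_2$ misses both loops, and the winding number of each loop is constant on $\beta_2$.

\textsl{Step 3: both winding numbers vanish.} Every point of $\Gamma_+$ is the $\Phi$-image of a point at which the second coordinate of $F_*$ exceeds $-1$. On the vertical segment from $x_2^-$ down to $S_{20}$, that coordinate is below $-3$. By \eqref{merge}, the image of this segment joins $z_2^-$ to $\Phi(S_{20})$ without meeting $\Gamma_+$. Continue along $\Phi(S_{20})$ to one of its points of largest norm, and from there radially to infinity. This continuation avoids $\Omega$, and hence avoids $\Gamma_+$. So $\Gamma_+$ has winding number zero about $z_2^-$. The symmetric argument shows that $\Gamma_-$ has winding number zero about $z_2^+$. By step 2, both winding numbers about $z_2^+$ are zero.

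Let $\mu$ be $\mu_+$ followed by the reverse of $\mu_-$. Subtracting the two winding numbers shows that $\Phi\circ\mu$ has winding number zero about $z_2^+$. But $\mu$ is the boundary of $[-4,4]\times[-8,8]$, together with two short segments traversed back and forth. It can be deformed to $S_{20}$ inside $D$ while keeping distance at least $1$ from $4e_2$. By \eqref{merge}, the $\Phi$-image of this deformation avoids $z_2^+$. Hence $\Phi|_{S_{20}}$ does not enclose $z_2^+$, contrary to $z_2^+\in\Omega$.
\end{proof}

\begin{rmk}
Theorem \ref{plane} fails for leaky ReLU. \citet{Hwang} proved that leaky-ReLU networks of width $n$ approximate every $C^2$ diffeomorphism of $\R^n$ uniformly on compact sets. Apply this to $x+\delta F(x)$ and cancel $x$ as in \eqref{cancel}. One leaky-ReLU block of gate width $n$ is then universal for $n=m$. This also shows that theorem \ref{bottle}, which allows every activation, cannot be extended to gates of width $n$.
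\end{rmk}

\begin{thm}\label{all}
If $n\ne m$, then $w_\infty(n,m)=\max\{n,m\}$. Moreover $w_\infty(1,1)=1$, $w_\infty(2,2)=3$, and $n\le w_\infty(n,n)\le n+1$ for $n\ge3$.
\end{thm}
\begin{proof}
By definition $w_\infty(n,m)\ge\max\{n,m\}$. Theorems \ref{one} and \ref{plane} therefore give everything except $w_\infty(1,1)=1$. For this we use the crimping argument familiar from map folding \citep{Arkin}.

Consider the continuous piecewise affine $f:\R\to\R$ with finitely many pieces, nonzero slopes, and positive first and last slopes. They are universal, and we show that each is a ResNet of width $1$. If $f$ is monotone, it is a composition of increasing maps with at most one breakpoint, and these are blocks. The map $Z_0(x)=x-2+2\sigma(1-\sigma(x))$ is also a block. Any $f$ with two turning points equals $h_2\circ Z_0\circ h_1$ for increasing piecewise affine $h_1,h_2$. Indeed, choose an affine $h_2$ that matches the two turning values, and then define $h_1$ on each interval of monotonicity.

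In general, choose consecutive turning points $b<c$ with $|f(b)-f(c)|$ least. The two adjacent intervals of monotonicity then contain points $a<b$ and $e>c$ with $f(a)=f(c)$ and $f(e)=f(b)$. Let $Z(x)=x$ for $x\le b$, let $Z=(f|_{[a,b]})^{-1}\circ f$ on $[b,e]$, and let $Z(x)=x-e+b$ for $x\ge e$. Let $f_1(y)=f(y)$ for $y\le b$ and $f_1(y)=f(y+e-b)$ for $y\ge b$. Then $f=f_1\circ Z$, where $Z$ has two turning points and $f_1$ has two fewer than $f$. Induction completes the proof.
\end{proof}

\section{General Interpretation}
Lemma 1 of \citet{Huang} treats two linearly separable finite categories with one identity-shortcut block. His general classifier uses many blocks and wider layers. The first corollary shows that deepening the gate of that one block is enough.

\begin{cl}[Disentangling by one identity block]
Let $n\ge2$, and let $K_1,\dots,K_k\subset\R^n$ be disjoint compact sets. There is one block of the form \eqref{huang}, with $W$ the identity and gate width $n$, that sends $K_1$ to the zero vector and sends $K_2,\dots,K_k$ into disjoint closed intervals of the positive first coordinate axis.
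\end{cl}
\begin{proof}
Take a smooth function $\varphi$ equal to $2i-3$ on $K_i$. Proposition \ref{sweep} gives $\delta>0$ and a scalar plain network $\psi$ of width $n$ that is within $\delta/2$ of $x_1-\delta\varphi(x)$ on $\bigcup K_i$. Let $G=(-\psi,-c,\dots,-c)$ with $c$ large. On $K_i$, the first coordinate of $x+G(x)$ is within $\delta/2$ of $\delta(2i-3)$, and the other coordinates are negative. Apply the outer $\sigma$, and use the remark of section 2.
\end{proof}

\begin{rmk}
The categories may be nested, knotted or linked. If $K_1$ is a point and $K_2$ is a sphere around it, lemma \ref{maxp} shows that no linear function of the gate output separates them. In this solution the gate therefore does not decide the category, as it does in the gate-control interpretation of \citet{Huang}. The category becomes linearly readable only when the gate output and the shortcut cancel.
\end{rmk}

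\begin{cl}[Effect of the shortcut rank]
Let $n\in\{2,3,4,7,8\}$, $0\le r\le m\le n$ and $r<n$. The least gate width for which single blocks with a shortcut of rank $r$ are universal is $n+m-r$.
\end{cl}
\begin{proof}
Theorem \ref{upper} gives the upper bound. On a compact set, $r$ extra units per layer can carry the shortcut. A block of gate width $w$ is thus a plain network of width $w+r$. For these $n$ and $m$, universal plain networks need width $n+m$ \citep[corollary 1.1]{CW}.
\end{proof}

In these dimensions, each dimension of the shortcut replaces one full unit in every hidden layer, although no hidden unit can read it.

\begin{cl}[Effect of concatenation]
For ResNets whose blocks all map $\R^n$ to $\R^n$, allowing any number of blocks in place of one lowers the least universal gate width by at most one. It lowers it by exactly one for $n=1$, and not at all for $n=2$.
\end{cl}
\begin{proof}
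Combine theorems \ref{one}, \ref{bottle} and \ref{all}.
\end{proof}

\section{Summary}
We determined the least gate width of a universal ReLU block for every pair of input and output dimensions. For $n\ne m$, one shortcut already brings the width down to $\max\{n,m\}$. For $n=m\ge2$, no concatenation of bottleneck blocks is universal, and in the plane even gates of full width fail. We have not decided whether $w_\infty(n,n)$ is $n$ or $n+1$ for $n\ge3$, because the crossing argument of theorem \ref{plane} is planar. Our constructions use deep gates and large weights, and we have not tried to minimize either.

\begin{thebibliography}{99}
\bibitem[Arkin et al.(2004)]{Arkin} Arkin, E. M., Bender, M. A., Demaine, E. D., Demaine, M. L., Mitchell, J. S. B., Sethia, S., \& Skiena, S. S. (2004). When can you fold a map? \textsl{Computational Geometry}, 29, 23--46.
\bibitem[Chu and Weinkove(2026)]{CW} Chu, B., \& Weinkove, B. (2026). The minimal width of neural networks and immersions of real projective space. arXiv:2610.20229.
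\bibitem[Deimling(1985)]{Deimling} Deimling, K. (1985). \textsl{Nonlinear Functional Analysis}. Springer.
\bibitem[Duan et al.(2022)]{Duan} Duan, Y., Li, L., Ji, G., \& Cai, Y. (2022). Vanilla feedforward neural networks as a discretization of dynamical systems. arXiv:2209.10909.
\bibitem[Hanin and Sellke(2017)]{HS} Hanin, B., \& Sellke, M. (2017). Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278.
\bibitem[He et al.(2016)]{He} He, K., Zhang, X., Ren, S., \& Sun, J. (2016). Deep residual learning for image recognition. \textsl{CVPR}.
\bibitem[Huang(2022)]{Huang} Huang, C. (2022). On an interpretation of ResNets via solution constructions. arXiv:2212.05663.
\bibitem[Hwang(2023)]{Hwang} Hwang, G. (2023). Minimum width for deep, narrow MLP: A diffeomorphism approach. arXiv:2308.15873.
\bibitem[Kim et al.(2023)]{Kim} Kim, N., Min, C., \& Park, S. (2023). Minimum width for universal approximation using ReLU networks on compact domain. arXiv:2309.10402.
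\bibitem[Kuehn et al.(2026)]{Kuehn} Kuehn, C., Kuntz, S.-V., \& W\"ohrer, T. (2026). Universal approximation constraints of narrow ResNets: The tunnel effect. arXiv:2603.28591.
\bibitem[Leshno et al.(1993)]{Leshno} Leshno, M., Lin, V. Y., Pinkus, A., \& Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \textsl{Neural Networks}, 6, 861--867.
\bibitem[Li et al.(2023)]{Li} Li, L., Duan, Y., Ji, G., \& Cai, Y. (2023). Minimum width of leaky-ReLU neural networks for uniform universal approximation. \textsl{ICML}.
\bibitem[Lin and Jegelka(2018)]{Lin} Lin, H., \& Jegelka, S. (2018). ResNet with one-neuron hidden layers is a universal approximator. \textsl{NeurIPS}.
\bibitem[Ren and Lim(2026)]{Ren} Ren, J., \& Lim, L.-H. (2026). Low-dimensional topology of deep neural networks. arXiv:2606.31856.
\bibitem[Rochau et al.(2024)]{Rochau} Rochau, D., Chan, R., \& Gottschalk, H. (2024). New advances in universal approximation with neural networks of minimal width. arXiv:2411.08735.
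\bibitem[Zhou et al.(2026)]{Zhou} Zhou, Q., Zhou, X., \& Yang, X.-S. (2026). Minimum block width for universal approximation by residual neural networks with inner width one. arXiv:2607.04597.
\end{thebibliography}

\end{document}
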